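\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\MS}{\mathrm{MS}}
\newcommand{\MT}{\mathrm{MT}}
\newcommand{\MG}{\mathrm{MG}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\polylog}{polylog}

\title{Qubit Routing for Commuting Gates on Lattices Is\\
Hard to Approximate under Randomized Almost-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

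\begin{document}
\maketitle

\begin{abstract}
\noindent
Commuting two-qubit gates, such as those of a QAOA layer, may be executed in any order.
Stargalla and Wagner asked whether routing them admits polynomial-time approximation algorithms on specific hardware graphs.
We prove an almost polynomial hardness bound for the square grid, the heavy-hex lattice and grids of every fixed dimension at least two.
Our assumption is the randomized Almost-Exponential Time Hypothesis, that 3SAT with $m$ clauses needs time $2^{m^{1-o(1)}}$.
Under it, for every $\varepsilon\in(0,1)$, no polynomial-time algorithm approximates the number of swaps or of swap layers on $n$ qubits within a factor of $2^{(\log n)^{1-\varepsilon}}$, whether the initial allocation is free or prescribed.
The same holds for the size and depth of the whole circuit.
This remains true if the compiler may use ancillas and arbitrary two-qubit gates, provided that each rotation angle enters only one gate.
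On the positive side, we give an $\cO(n^{1/4})$-approximation for the number of swaps on the square grid with a prescribed initial allocation.
\end{abstract}

\section{Introduction}
Many quantum processors arrange their qubits in a planar lattice and support two-qubit gates only between neighbors.
A compiler brings interacting qubits together by inserting swap gates.
Every added gate and layer is a source of error, so one would like a guarantee that the compiled circuit is close to the best possible.

\textbf{Routing commuting gates.}
The cost layer of the Quantum Approximate Optimization Algorithm (QAOA)~\cite{FGG} applies a gate $\exp(i\theta_{pq}Z_pZ_q)$ for each edge $\{p,q\}$ of a graph.
These gates commute, so the two qubits of a gate only have to be neighbors at some moment.
Stargalla and Wagner~\cite{SW} call this task the \emph{Token Meeting Problem} (TMP) and solve small instances exactly by integer programming.
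For large instances, heuristics are used~\cite{Wei,DE}.

\textbf{Approximability.}
The $\mathcal{NP}$-hardness proof in~\cite{SW} uses arbitrary hardware graphs and rests on the choice of the initial allocation.
Its authors ask whether there are approximation algorithms for specific hardware, and whether the problem stays hard once the allocation is fixed.

One negative answer is immediate.
Recognizing subgraphs of the square grid is $\mathcal{NP}$-complete~\cite{BC}, so with a free allocation it is hard to decide whether any swap is needed.
However, this only separates zero swaps from one.
It does not apply to a fixed allocation, and it leaves room for a compiler whose circuits are always at most twice as large as necessary.
We show that the actual obstruction is much stronger.

\subsection{Our Contribution}
Under randomized Almost-ETH, we rule out polynomial-time approximation within $2^{(\log n)^{1-\varepsilon}}$ on every lattice family of dimension at least two (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
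One reduction covers swaps, steps, circuit size and circuit depth, with free or prescribed allocation.
Its yes-instances have a shallow routing by swaps.
Its no-instances have no small circuit over any two-qubit gates in which each angle enters only one gate.

Consider a region of the hardware that holds $s$ qubits.
Refilling it is expensive, so a good routing must cover the gates by sets of $s$ qubits that each span many gates.
This resembles \textsc{Densest $k$-Subgraph}, but two obstacles prevent a direct reduction.
First, a single dense subgraph saves almost nothing, since nearly \emph{all} gates must lie in dense subgraphs.
We achieve this by secret-sharing a satisfying assignment, which turns one witness into many.
Second, carrying qubits across the chip from one dense subgraph to the next can cost more than the density saves.
We remove this cost by taking products with a fixed graph on $64$ nodes, which lets qubits be reused at all intermediate scales and preserves soundness.

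We complement the hardness result with a simple $\cO(n^{1/4})$-approximation for the number of swaps on the square grid with prescribed allocation (Proposition~\ref{prop:apx}).

\subsection{Related Work}
Ito et al.~\cite{Ito} prove $\mathcal{NP}$-hardness of swap minimization with a prescribed allocation, for ordered gates on a path and for commuting gates on a star.
If all pairs must meet, the minimum number of steps is the acquaintance time of Benjamini, Shinkar and Tsur~\cite{BST}.
They show that it is $\mathcal{NP}$-hard to approximate within a factor below $2$ on general graphs.
Their bottleneck bound \cite[Proposition~4.4]{BST} also gives $\Omega(n^{3/2})$ steps for the subdivided stars of~\cite{SW}, so it already refutes the conjecture made there that $\cO(n)$ steps suffice on trees.

For circuit synthesis, $\mathcal{NP}$-hardness is known for restricted parity networks~\cite{AAM}, for optimizing general circuits~\cite{WA}, and for approximating CNOT circuits within any constant when the connectivity is part of the input~\cite{Jiang}.
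We know of no earlier super-constant hardness for the size or depth of a QAOA layer on a lattice, or for the TMP on a lattice with prescribed allocation.

The closest work in technique is Manurangsi's hardness proof for \textsc{Densest $k$-Subgraph}~\cite{Man}, which gives the same factor.
Its October 2026 version reports that the Exponential Time Hypothesis has been refuted and introduces the weaker Almost-ETH in its place.
The graph of partial assignments and the biclique count in Lemma~\ref{lem:bicliques} are his.
Using zero knowledge to pass from one good set to a cover by good sets is an idea of Feige and Kilian~\cite{FK}.
Our masking follows the private circuits of Ishai, Sahai and Wagner~\cite{ISW} in spirit and uses Tseitin's parity constraints.
Lemma~\ref{lem:lower} combines the phase argument of Hong and Kung~\cite{HK} with the decomposition of quantum protocols due to Yao and Kremer~\cite{Yao,Kre}.

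\section{Two-Step Reduction}\label{sec:reduction}
We write $[n]=\{1,\dots,n\}$, and all logarithms are binary.
As in~\cite{SW}, a TMP \emph{instance} consists of a hardware graph $H=(V,E)$ and an algorithm graph $A=(Q,C)$ with $|V|=|Q|=n$.
The elements of $Q$ are \emph{tokens} and those of $C$ are \emph{connections}.
A \emph{solution} starts with a bijection $f_1\colon Q\to V$, and each of its \emph{steps} swaps the tokens along a matching of $H$.
The two tokens of every connection must be adjacent at some time.
The minimum numbers of swaps and of steps are $\MS(H,A)$ and $\MT(H,A)$.

\begin{definition}
Fix integers $D\ge2$ and $c\ge1$.
A graph $H$ is a \emph{lattice of side $L$} if there is a surjection $\pi\colon V\to[L]^D$ with fibers of size at most $c$ such that
\begin{itemize}
\item $\|\pi(u)-\pi(v)\|_\infty\le1$ for every edge $\{u,v\}$, and
\item $\operatorname{dist}_H(u,v)\le c$ whenever $\|\pi(u)-\pi(v)\|_1\le1$.
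\end{itemize}
A \emph{lattice family} contains a lattice of each side $L$, for the same $D$ and $c$, that can be constructed together with $\pi$ in time polynomial in $L$.
\end{definition}

The grids $[L]^D$ are examples.
So are the patches of $L\times L$ unit cells of the hexagonal and heavy-hex lattices, where $\pi$ sends a node to its cell.
Lattices have bounded degree and satisfy $L^D\le n\le cL^D$.
Hidden constants may depend on $D$, $c$ and the fixed parameters $\varepsilon,\gamma$ below.

Our lower bound applies to more than swaps.
For $\theta\in\mathbb R^C$, let $U(\theta)=\prod_{\{p,q\}\in C}\exp(i\theta_{pq}Z_pZ_q)$.

\begin{definition}
A \emph{parametrized circuit} for $(H,A)$ consists of a bijection $f_1\colon Q\to V$ and a sequence of two-qubit gates on edges of $H$.
Each connection is assigned to one gate, and each gate is an arbitrary function of the angles of its connections.
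We require a fixed unitary $U_0$ and phases $\chi(\theta)$ such that the product $\Gamma(\theta)$ of the gates satisfies
\[
\Gamma(\theta)\psi=e^{i\chi(\theta)}\,U_0\,U(\theta)\psi
\]
for all $\theta$ and all states $\psi$ in which the isolated tokens of $A$ are $|0\rangle$.
The minimum number of gates and the minimum depth of such a circuit are $\MG(H,A)$ and $\MD(H,A)$.
\end{definition}

Thus isolated tokens serve as ancillas, and $U_0$ need not be undone.
Single-qubit gates can be absorbed at the cost of at most $n$ further gates, so the model includes CNOT circuits with one rotation per connection.
A TMP solution with $S$ swaps and $T$ steps yields a parametrized circuit with $S+|C|$ gates.
On a lattice, an edge coloring of $H$ schedules this circuit in depth $\cO(T+1)$.

We use the randomized form of the hypothesis of~\cite{Man}, stated in terms of clauses.

\begin{hypothesis}[Randomized Almost-ETH]\label{hyp}
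For no $\gamma>0$ does a bounded-error randomized algorithm decide 3SAT with $m$ clauses in time $\cO(2^{m^{1-\gamma}})$.
\end{hypothesis}

\begin{theorem}\label{thm:main}
Fix a lattice family and $\varepsilon\in(0,1)$.
Consider inputs consisting of an instance $(H,A)$ with $H$ in the family, a bijection $f_1$ and an integer $T\ge1$.
Suppose that a bounded-error randomized polynomial-time algorithm distinguishes the following cases.
\begin{description}
\item[Yes:] Some solution starts with $f_1$ and has at most $T$ steps.
\item[No:] Both $\MS(H,A)$ and $\MG(H,A)$ exceed $2^{(\log n)^{1-\varepsilon}}\,nT$.
\end{description}
Then 3SAT with $m$ clauses can be decided in randomized time $2^{m^{1-\varepsilon/14}\polylog m}$, and Hypothesis~\ref{hyp} fails.
\end{theorem}

\begin{corollary}\label{cor:main}
Assume Hypothesis~\ref{hyp}, and fix a lattice family and $\varepsilon\in(0,1)$.
None of $\MS$, $\MT$, $\MG$ and $\MD$ can be approximated on this family within $2^{(\log n)^{1-\varepsilon}}$ in randomized polynomial time.
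The same holds if the first bijection is prescribed as part of the input.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon/2$, and recall that a layer has at most $n/2$ gates.
In the yes-case, steps and depth are $\cO(T)$, and swaps and gates are $\cO(nT)$, even when starting with $f_1$.
In the no-case, they exceed $T$ and $nT$, respectively, by the factor $2^{(\log n)^{1-\varepsilon/2}}$ for every first bijection.
\end{proof}

The reduction first turns a formula into a bipartite graph, and then turns this graph into a TMP instance.

\subsection{From Formulas to Resolutions}
Let $G=(X,Y,F)$ be a bipartite graph with $F\subseteq X\times Y$.
A \emph{block} is a pair $(X',Y')$ with $X'\subseteq X$ and $Y'\subseteq Y$.
It \emph{covers} the edges in $X'\times Y'$, and $e(X',Y')$ denotes their number.

\begin{definition}
An \emph{$(r,b,k)$-resolution} of $G$ consists of $r$ \emph{rounds}.
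Each round is a family of at most $b$ node-disjoint blocks whose sides have size at most $k$.
Every edge must be covered by a block of some round.
\end{definition}

Let $\hom_t(G)$ count the tuples $(x_1,\dots,x_t,y_1,\dots,y_t)\in X^t\times Y^t$ with $(x_i,y_j)\in F$ for all $i,j$.
For a block with $P=|X'||Y'|>0$, two applications of Jensen's inequality give $\hom_t(G)\ge P^t(e(X',Y')/P)^{t^2}$.
Hence
\begin{equation}\label{eq:kst}
e(X',Y')\le \hom_t(G)^{1/t^2}\,(|X'||Y'|)^{1-1/t}.
\end{equation}
The product $G_1\otimes G_2$ has sides $X_1\times X_2$ and $Y_1\times Y_2$, with adjacency required in both coordinates.
Both the number of edges and $\hom_t$ are multiplicative under this product.

\begin{theorem}\label{thm:cover}
Fix $\gamma\in(0,1/14)$.
There is a deterministic algorithm that, given a 3SAT formula with a sufficiently large number $m$ of clauses, runs in time $2^{m^{1-\gamma}\polylog m}$.
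It either correctly declares the formula unsatisfiable, or outputs a bipartite graph $G=(X,Y,F)$, powers of two $b,k$ and positive integers $r,t,g,\rho$.
With $N=bk$, the output has the following properties.
\begin{enumerate}
\item[(a)] $|X|=|Y|=N$, $\ |F|\ge rbk^2/\rho$, and $g,\rho\le N$.
\item[(b)] $\log N\le m^{1-\gamma}\polylog m$, $\ \rho\le m^{\cO(1)}$, and $\log g=\Omega(m^{1-14\gamma})$.
\item[(c)] If the formula is satisfiable, then $G$ has an $(r,b,k)$-resolution.
\item[(d)] If it is unsatisfiable, then $\hom_t(G)\le N^{-64}g^{-t^2}k^{2t}$.
\end{enumerate}
\end{theorem}

We prove this theorem in Appendix~\ref{app}.
Note that (a) implies $r\le\rho b\le N^2$, and that $N\ge g$ tends to infinity with $m$.

\subsection{From Resolutions to Token Meeting}\label{sec:instance}
Let $W$ be the bipartite graph whose two sides are copies of $\F_2^2\times\F_2^2\times\F_2$, where $(x,x',\xi)$ is adjacent to $(y,y',\zeta)$ if and only if
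\[
x\cdot y'+x'\cdot y=\xi+\zeta .
\]
It has $32$ nodes on each side and $512$ edges.

\begin{lemma}\label{lem:W}
The graph $W$ has a $(4,8,4)$-resolution, and $\hom_t(W)\le2^{64}16^t$ for all $t\ge1$.
\end{lemma}
\begin{proof}
For $u,v\in\F_2^2$ and $a\in\F_2$, consider the block with sides
\[
\{(u,x',x'\cdot v+a):x'\in\F_2^2\}\quad\text{and}\quad\{(v,y',u\cdot y'+a):y'\in\F_2^2\}.
\]
The eight blocks with a given value of $u+v$ are disjoint and form a round.
An edge between $(x,x',\xi)$ and $(y,y',\zeta)$ is covered by the block with $u=x$, $v=y$ and $a=\xi+x'\cdot y$.

Now let $(X',Y')$ be a biclique with nonempty sides.
On either side, the last bit of a node is determined by the first four, so the projection to $\F_2^4$ is injective.
Add the four adjacency equations for two nodes of $X'$ and two nodes of $Y'$.
This shows that differences within the two projections are orthogonal under the nondegenerate form $x\cdot y'+x'\cdot y$.
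The projections therefore lie in affine subspaces whose dimensions sum to at most $4$, and $|X'||Y'|\le16$.
Every tuple counted by $\hom_t(W)$ spans one of at most $2^{64}$ bicliques, and each biclique accounts for at most $16^t$ tuples.
\end{proof}

\textbf{The instance.}
Given the output of Theorem~\ref{thm:cover}, set
\[
J=\log N,\qquad G^*=G\otimes W^{\otimes J},\qquad K=k4^J=kN^2 .
\]
The graph $G^*$ has $2N^6=2^{6J+1}$ nodes and $|F|N^9$ edges.
Its nodes become tokens, and each of its edges becomes a connection independently with probability $1/K$.

Let $B_a$ denote the $D$-dimensional grid box with side lengths $2^{\lfloor(a+i)/D\rfloor}$ for $0\le i<D$.
It has $2^a$ nodes.
Let $H$ be the member of the lattice family with side $L=2^{\lceil(6J+1)/D\rceil}$, so that $n=\Theta(N^6)$.
For each point of $B_{6J+1}\subseteq[L]^D$, choose a \emph{representative} in its fiber.
The bijection $f_1$ places the nodes of $G^*$ on the representatives in any order, and places new isolated tokens on all other nodes.
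This defines the random instance $(H,A)$.

\section{Bounds on the Number of Steps and Gates}

\subsection{Upper Bounds}
We route on boxes and then transfer the routing to $H$.

\begin{lemma}\label{lem:box}
\begin{enumerate}
\item[(a)] For $a'\le a$, the box $B_a$ is tiled by $2^{a-a'}$ translates of $B_{a'}$.
\item[(b)] Every permutation of the tokens on $B_a$ can be realized in $\cO(2^{a/D})$ steps.
\item[(c)] Any $T'$ steps on $B_{6J+1}$ can be simulated on the representatives by $\cO(T'+1)$ steps on $H$, such that all pairs that meet in the box also meet in $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), each side length of $B_{a'}$ divides the corresponding side length of $B_a$.
Part (b) follows from the bounds $\mathrm{rt}(P_h)\le h$ and $\mathrm{rt}(H_1\,\square\,H_2)\le2\,\mathrm{rt}(H_1)+\mathrm{rt}(H_2)$ of~\cite{ACG}.
Here $\mathrm{rt}$ is the number of steps needed for the worst permutation, $P_h$ is the path on $h$ nodes, and $\square$ is the Cartesian product.

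For (c), join the two representatives of each box edge by a path of length at most $c$.
Each path meets $\cO(1)$ others, so the paths split into $\cO(1)$ classes of disjoint paths.
The end tokens of a path can be exchanged with at most $2c-1$ swaps by moving the first to the far end and the second back.
This restores the interior tokens, and the two end tokens meet on the way.
We simulate a box step one class at a time.
In addition, at the start and after each box step, we exchange twice along every path, again one class at a time.
This changes no position and realizes all adjacencies of the box.
\end{proof}

\begin{proposition}\label{prop:yes}
If $G$ has an $(r,b,k)$-resolution, then with probability $1-o(1)$ there is a solution to $(H,A)$ that starts with $f_1$ and has $\cO(rN^2K^{1/D}\log N)$ steps.
\end{proposition}
\begin{proof}
Fix the resolutions of $G$ and $W$ before sampling $A$.
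For $0\le j\le J$, choose a block from the resolution of $G$ and one from the resolution of each of the first $j$ factors $W$.
The tokens whose first $j+1$ coordinates lie in these blocks form a \emph{group of level $j$}.
Such a group has size at most
\[
2k\,4^j\,32^{J-j}=2K\,8^{J-j}=:2^{a_j}.
\]

Inside a group of level $J$, a token has at most $K$ neighbors in $G^*$.
The probability that it has at least $J$ connections there is at most $\binom KJK^{-J}\le1/J!=N^{-\omega(1)}$.
Each of the $2N^6$ tokens lies in at most $r4^J\le N^4$ such groups.
Hence, with probability $1-o(1)$, every group of level $J$ induces a subgraph of $A$ of maximum degree less than $J$.
Assume that this happens.

Suppose that a group of level $j$ is placed arbitrarily in a translate of $B_{a_j}$, possibly together with other tokens.
Let $T_j$ be the worst-case number of steps inside this box needed to serve all connections within the group.
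At level $J$, the connections split into at most $2J$ matchings.
The box has a perfect matching, so each of them is served by one permutation.
Thus $T_J=\cO(K^{1/D}\log N)$.

For $j<J$, go through the four rounds of the next factor $W$.
Each round defines eight disjoint subgroups of level $j+1$.
One permutation moves them into the eight translates of $B_{a_{j+1}}$ that tile the box, where they are processed in parallel.
Every connection of the group lies in a subgroup of some round.
Therefore $T_j\le4T_{j+1}+\cO(2^{a_j/D})$.
Since $8^{1/D}\le\sqrt8<4$, we obtain
\[
T_0\le4^JT_J+\cO\Bigl(4^JK^{1/D}\sum_{j<J}\bigl(8^{1/D}/4\bigr)^{J-j}\Bigr)=\cO(N^2K^{1/D}\log N).
\]

Finally, $b\,2^{a_0}=2N^6$, so $B_{6J+1}$ is tiled by $b$ translates of $B_{a_0}$.
For each of the $r$ rounds of $G$, we move its groups of level $0$ into these translates in $\cO(N^{6/D})$ steps and process them in parallel.
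This serves every connection.
From $K\ge N^2$ and $D\ge2$ we get $N^{6/D}\le N^2K^{1/D}$.
Lemma~\ref{lem:box}(c) completes the proof.
\end{proof}

\subsection{Lower Bounds}
The next lemma holds for all algorithm graphs.

\begin{lemma}\label{lem:lower}
There is a constant $\lambda=\lambda(D,c)>0$ with the following property.
Let $H$ be a lattice with $n$ nodes, let $1/\lambda\le s\le n$ and let $\kappa\ge1$.
Suppose that every set of at most $s$ tokens spans at most $\kappa s$ connections, and that $|C|\ge\kappa n/\lambda$.
Then
\[
\MG(H,A)\ge\lambda\,s^{1/D}\,|C|/\kappa .
\]
\end{lemma}
\begin{proof}
Fix a parametrized circuit with $S$ gates.
Let $w=\lfloor s/8\rfloor$ and $\sigma=\lfloor(w/c)^{1/D}\rfloor$.
For small $\lambda$, we have $\sigma\ge1$ and $\sigma=\Theta(s^{1/D})$.
Partition $\mathbb Z^D$ into cubes of side $\sigma$ with a uniformly random offset, and call their nonempty preimages under $\pi$ \emph{regions}.
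There are at most $(L/\sigma+2)^D=\cO(n/s)$ regions, each with at most $w$ nodes.
An edge joins two different regions with probability at most $D/\sigma$.
Fix an offset for which at most $DS/\sigma$ gates do so.

For each region $R$, cut the whole gate sequence into intervals, called \emph{phases}.
Each phase contains $w$ gates with exactly one node in $R$, except that the last may contain fewer.
The number of pairs of a region and one of its phases is at most $\cO(n/s)+2DS/(\sigma w)$.
Such a pair \emph{serves} a connection if the gate of the connection lies in the phase and has a node in the region.
Every connection is served by some pair.

We claim that a pair serves at most $\kappa s$ connections.
Let $C'$ be a spanning forest of the connections it serves.
For $I\subseteq C'$, let $\theta^I$ equal $\pi/2$ on $I$ and $0$ elsewhere.
Up to a phase factor, $U(\theta^I)$ is the product of $Z_p$ over the tokens $p$ of odd degree in $I$.
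Different subsets of a forest have different sets of odd-degree tokens, and none of these tokens is isolated in $A$.
So the operators $U(\theta^I)$ are linearly independent even on the states whose isolated tokens are $|0\rangle$.
Hence the $2^{|C'|}$ operators $\Gamma(\theta^I)$ are linearly independent.
Gates outside the phase do not depend on $I$.
The products $\Phi_I$ of the gates inside the phase are therefore linearly independent as well.

Write each gate of the phase with exactly one node in $R$ as $\sum_P M_P\otimes P$, where $P$ ranges over the four Pauli matrices on the node outside $R$.
Expanding the product gives
\[
\Phi_I=\sum_{\mathbf P}M_{I,\mathbf P}\otimes M'_{\mathbf P},
\]
where $\mathbf P$ ranges over at most $4^w$ sequences of Pauli matrices, $M_{I,\mathbf P}$ acts on $R$, and $M'_{\mathbf P}$ acts on $V\setminus R$.
The operator $M'_{\mathbf P}$ is a product of Pauli matrices and of gates disjoint from $R$, so it does not depend on $I$.
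All $\Phi_I$ thus lie in a space of dimension at most $4^{|R|}4^w\le2^{4w}$.
It follows that $|C'|\le4w\le s/2$.
The served connections then involve at most $s$ tokens, which proves the claim.

Summing over all pairs gives $|C|=\cO(\kappa n+\kappa S/\sigma)$.
For small $\lambda$, the first term is at most $|C|/2$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:no}
If $\hom_t(G)\le N^{-64}g^{-t^2}k^{2t}$, then with probability $1-o(1)$ the instance of Section~\ref{sec:instance} satisfies
\[
\min\{\MS(H,A),\MG(H,A)\}=\Omega\Bigl(\frac{(gK)^{1/D}\,rN^2\,n}{\rho\log N}\Bigr).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:W}, we have $\hom_t(G^*)\le\hom_t(G)\,N^{64}\,16^{Jt}\le g^{-t^2}K^{2t}$.
Let $s=gK$, so that $N^2\le s\le N^4\le n$.
By~\eqref{eq:kst}, a set of at most $s$ tokens spans at most
\[
g^{-1}K^{2/t}s^{2-2/t}\le s^2/g=sK
\]
edges of $G^*$, and hence at most $s$ connections in expectation.
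Put $\kappa=3\log n\ge6$.
By the Chernoff bound, the set spans more than $\kappa s$ connections with probability at most $2^{-\kappa s}=n^{-3s}$.
There are at most $n^{2s}$ such sets, so with probability $1-o(1)$ none of them does.

The expectation of $|C|$ is $|F|N^9/K\ge rN^8/\rho$.
With probability $1-o(1)$ we therefore have $|C|\ge rN^8/(2\rho)\ge N^7/2$, which exceeds $\kappa n/\lambda$ for large $N$.
Lemma~\ref{lem:lower} and $n=\Theta(N^6)$ now give the bound on $\MG$.
Since $s^{1/D}/\kappa\to\infty$, the lemma also gives $\MG\ge2|C|$.
Thus $\MS\ge\MG-|C|\ge\MG/2$.
\end{proof}

\subsection{Complexity}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:cover} with $\gamma=\varepsilon/14$ to a formula with $m$ clauses.
Unless it is declared unsatisfiable, construct $(H,A)$ and $f_1$ as in Section~\ref{sec:instance}.
Let $T=\Theta(rN^2K^{1/D}\log N)$ be an integer at least as large as the bound of Proposition~\ref{prop:yes}.
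Both $n$ and the running time are at most $2^{m^{1-\gamma}\polylog m}$.

If the formula is satisfiable, we obtain a yes-instance with probability $1-o(1)$.
If it is not, Proposition~\ref{prop:no} shows that with probability $1-o(1)$
\[
\frac{\min\{\MS(H,A),\MG(H,A)\}}{nT}=\Omega\Bigl(\frac{g^{1/D}}{\rho\log^2N}\Bigr)=2^{\Omega(m^{1-\varepsilon})}.
\]
As $(\log n)^{1-\varepsilon}\le m^{(1-\gamma)(1-\varepsilon)}\polylog m=o(m^{1-\varepsilon})$, this is a no-instance for large $m$.
The assumed algorithm then decides the formula with bounded error in the stated time.
\end{proof}

\section{An Approximation Algorithm}
For comparison, we record an upper bound on the achievable ratio.
It uses Few's strip construction~\cite{Few}.

\begin{proposition}\label{prop:apx}
On the square grid with $n$ nodes and a prescribed first bijection, the minimum number of swaps can be approximated within $\cO(n^{1/4})$ in polynomial time.
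\end{proposition}
\begin{proof}
For $j\ge1$, let $C_j$ contain the connections whose initial distance lies in $[2^j,2^{j+1})$, and let $M_j$ be a maximal matching in $C_j$.
The tokens of each pair in $M_j$ must together move at least $2^{j-1}$ times, and a swap moves two tokens.
Moreover, a swap creates at most six new adjacent pairs.
Hence $\OPT\ge2^{j-2}|M_j|$ and $\OPT\ge|C_j|/6$.

Assign each connection in $C_j$ to one of its tokens that is covered by $M_j$.
Suppose that $p$ receives $d_p\ge1$ partners.
They lie in a rectangle around $p$ with sides $\cO(2^j)$.
In this rectangle, take the column of $p$ and the rows whose distance from $p$ is a multiple of $\lceil2^j/\sqrt{d_p}\rceil$.
Join each partner to the nearest chosen row.
The resulting graph is connected and has $\cO(2^j\sqrt{d_p})$ edges.

Swap $p$ along a closed depth-first traversal of a spanning tree of this graph.
Then $p$ meets all its partners and every token returns to its place.
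By the Cauchy--Schwarz inequality, doing this for all $p$ takes
$\cO\bigl(2^j\sqrt{|M_j||C_j|}\bigr)=\cO(2^{j/2})\,\OPT$ swaps.
Summing over all $j$ with $2^j\le2\sqrt n$ proves the claim.
\end{proof}

\section{Conclusion}
Under randomized Almost-ETH, no polynomial-time router for commuting gates on square or heavy-hex hardware can guarantee a ratio of $2^{(\log n)^{1-\varepsilon}}$, and in particular none can guarantee a polylogarithmic one.
Prescribing the initial allocation does not change this.
Neither does allowing arbitrary two-qubit gates, as long as each angle enters one gate.

The result is conditional and concerns the worst case, which leaves the following questions:
\begin{itemize}
\item Does super-constant hardness for circuit size on the square grid follow from $\mathcal P\ne\mathcal{NP}$ alone?
\item With a prescribed allocation, is a ratio of $n^{\delta}$ hard for some fixed $\delta>0$? Can the exponent $1/4$ in Proposition~\ref{prop:apx} be lowered?
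\item Our algorithm graphs have polynomially large degree. What is the best ratio as a function of the degree?
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:cover}}\label{app}
We start from the PCP theorem of nearly linear size.

\begin{theorem}[Dinur~\cite{Din}; see {\cite[Theorem~6]{Man}}]
There are constants $\varepsilon_0>0$ and $d$ and a polynomial-time map from 3SAT formulas with $m$ clauses to 3SAT formulas $\varphi$ with $\cO(m\polylog m)$ clauses, in which each variable occurs in at most $d$ clauses.
If the input is satisfiable, so is $\varphi$.
Otherwise, every assignment violates at least an $\varepsilon_0$-fraction of the clauses of $\varphi$.
\end{theorem}

We discard unused variables.
By taking disjoint copies, we may assume that $\varphi$ has at least $m$ clauses.

\subsection{Masking the Assignment}
Let $\tau=\lceil2/\gamma\rceil$ and $M=(\tau+1)^3$.
Write each variable as a sum $x_v=x_{v,1}+\dots+x_{v,\tau}$ of \emph{shares} over $\F_2$.
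For a clause $e$, take the multilinear polynomial over $\F_2$ that equals $1$ exactly when $e$ is violated.
After substituting the shares and padding with zeros, it has the form $\mu_{e,1}+\dots+\mu_{e,M}$.
Each nonzero term is a monomial containing at most one share of each variable of $e$.

Give each clause its own $M\times M$ grid graph $\mathcal G_e$, with a bit $y_f$ on every edge $f$.
At each node $u$ of $\mathcal G_e$, impose the equation
\begin{equation}\label{eq:mask}
\sum_{f\ni u}y_f=\begin{cases}\mu_{e,j}&\text{if }u=(j,j),\\0&\text{if $u$ is off the diagonal.}\end{cases}
\end{equation}
We use the standard fact that such parity equations on a connected graph are solvable if and only if their right-hand sides sum to zero.
Given the shares, the equations of $\mathcal G_e$ are thus solvable exactly when $e$ is satisfied.

The \emph{bits} of this system are the shares and the $y_f$.
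Their number $\nu$ is linear in the number of clauses of $\varphi$, so $m\le\nu\le m\polylog m$.
Each equation involves at most seven bits, whatever the value of $\tau$, and each bit occurs in $\cO(1)$ equations.
Every violated clause forces a violated equation.
A greedy selection therefore gives a constant $\delta\in(0,1)$ with the following property:
\begin{equation}\label{eq:gap}
\parbox{0.85\linewidth}{If $\varphi$ is unsatisfiable, then every assignment of the bits violates at least $3\delta\nu$ equations on pairwise disjoint sets of bits.}
\end{equation}

If $\varphi$ is satisfiable, fix a satisfying assignment and define a random solution $z$ of~\eqref{eq:mask} as follows.
Choose the shares uniformly subject to their sums, and then choose the $y_f$ uniformly among all solutions.

The \emph{zone} of a variable $v$ consists of its shares and the edge bits of the clauses containing $v$.
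It has size $\cO(1)$.
A set of bits is \emph{safe} if it meets each zone in fewer than $\tau$ bits.
On a safe set, the distribution of $z$ can be computed without knowing a satisfying assignment.

\begin{lemma}\label{lem:sim}
Given $\varphi$ and a safe set $S$, one can compute in time $2^{\cO(|S|)}\nu^{\cO(1)}$ a distribution $P_S$ on $\F_2^S$ whose values are multiples of $2^{-4|S|}$.
If $\varphi$ is satisfiable, then $z|_S$ has distribution $P_S$.
\end{lemma}
\begin{proof}
Let $S_e$ be the set of edges of $\mathcal G_e$ whose bits are in $S$.
Since $|S_e|<\tau\le M$, some row and some column contain no edge of $S_e$.
All such rows and columns lie in one component of $\mathcal G_e-S_e$, which we call the \emph{main} component.
Call a share \emph{exposed} if it lies in $S$, or if it occurs in some $\mu_{e,j}$ such that row $j$ of $\mathcal G_e$ contains an edge of $S_e$.
The right-hand sides at nodes outside the main components involve only exposed shares.
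There are at most $3|S|$ exposed shares.
A bit of $S$ exposes at most one share of $v$, and only if it lies in the zone of $v$.
So every variable has a share that is not exposed.

Suppose that $\varphi$ is satisfiable.
Then the exposed shares of $z$ are independent and uniform.
Given all shares, values on $S_e$ extend to a solution if and only if each component of $\mathcal G_e-S_e$ is \emph{balanced}, meaning that the values on the edges leaving it have the same sum as the right-hand sides inside it.
By linearity, all extendable values are equally likely.
The right-hand sides in $\mathcal G_e$ sum to zero, so the main component is balanced as soon as the others are.

Hence $z|_S$ can be sampled in two stages.
First draw the exposed shares uniformly.
Then, independently for each $e$, draw the values on $S_e$ uniformly subject to balancing all components except the main one.
As $\mathcal G_e$ is connected, these conditions are solvable for any right-hand sides.
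The procedure is therefore defined for every $\varphi$.
It uses at most $4|S|$ fair coins, and we obtain $P_S$ by enumerating their outcomes.
\end{proof}

Set
\[
\ell=\lceil\nu^{1-\gamma}\rceil,\qquad\eta=\ell/\nu=\Theta(\nu^{-\gamma}),\qquad k_0=\binom\nu\ell .
\]
Let $S_1,S_2$ be independent uniform $\ell$-sets of bits.
Any $\tau$ given bits lie in $S_1\cup S_2$ with probability at most $(2\eta)^\tau=\cO(\nu^{-2})$.
The zones contain $\cO(\nu)$ sets of $\tau$ bits in total.
For large $\nu$, we thus have
\begin{equation}\label{eq:safe}
\Pr[S_1\cup S_2\text{ is safe}]\ge1/2 .
\end{equation}

\subsection{Counting Bicliques}
A \emph{literal} is a pair of a bit and a value, and we regard partial assignments as sets of literals.
A \emph{view} is an assignment of $\ell$ bits that violates no equation all of whose bits it assigns.
Two partial assignments are \emph{compatible} if they agree on their common bits.
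Let $G_0$ be the bipartite graph that has all views on both sides and joins compatible pairs.
The following lemma adapts \cite[Lemma~9]{Man} to our equations.

\begin{lemma}\label{lem:bicliques}
There is a constant $c_0>0$ such that the following holds for large $\nu$, with $\Lambda=c_0\eta^7\nu$.
If $\varphi$ is unsatisfiable, then $\hom_t(G_0)\le2^{4\nu}(2^{-\Lambda}k_0^2)^t$ for all $t\ge1$.
\end{lemma}
\begin{proof}
For a tuple counted by $\hom_t(G_0)$, let $I_1$ and $I_2$ be the sets of literals used on its two sides.
There are at most $2^{4\nu}$ possible pairs $(I_1,I_2)$.
Let $n_i$ be the number of views contained in $I_i$.
It suffices to show that $n_1n_2\le2^{-\Omega(\eta^7\nu)}k_0^2$ for every pair that occurs.

If one of the two sets contains both literals of a bit, the other contains neither.
Hence $|I_1|+|I_2|\le2\nu$, and $(|I_1|-i)(|I_2|-i)\le(\nu-i)^2$ for $0\le i<\ell$.
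This gives
\begin{equation}\label{eq:amgm}
\binom{|I_1|}{\ell}\binom{|I_2|}{\ell}\le k_0^2 .
\end{equation}
Assume $|I_1|\ge|I_2|$.
If $|I_1|\le(1-\delta)\nu$, then $n_1n_2\le(1-\delta)^{2\ell}k_0^2$, which suffices because $\ell\ge\eta^7\nu$.

Now let $|I_1|>(1-\delta)\nu$.
We find at least $\delta\nu$ disjoint \emph{forbidden} subsets of $I_1$, each of size at most seven and contained in no view.
If at least $\delta\nu$ bits have both literals in $I_1$, take these pairs.
Otherwise, fewer than $2\delta\nu$ bits have no literal in $I_1$.
Choose an assignment that uses a literal of $I_1$ for every other bit.
By~\eqref{eq:gap}, it violates at least $\delta\nu$ disjoint equations that avoid the missing bits.
Its restrictions to these equations are the forbidden sets.

Let $p$ be the probability that a uniform $\ell$-subset of $I_1$ contains no forbidden set.
Select each literal of $I_1$ independently with probability $\eta/4$.
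By Markov's inequality, at most $\ell$ literals are selected with probability at least $1/2$.
Conditioned on this, the selection contains no forbidden set with probability at least $p$.
Hence $p/2\le(1-(\eta/4)^7)^{\delta\nu}$.
Since $\eta^7\nu\to\infty$, inequality~\eqref{eq:amgm} yields $n_1n_2\le pk_0^2\le2^{-\Omega(\eta^7\nu)}k_0^2$.
\end{proof}

\subsection{Constructing the Resolution}
If $\varphi$ is satisfiable, let $\mathcal B_z$ be the set of the $k_0$ restrictions of $z$ to $\ell$ bits.
We keep a part of $G_0$ that this random set covers almost uniformly.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
\textbf{Weights.}
For an assignment $u$ of a safe $\ell$-set $S$, let $\omega(u)=P_S(u)$.
For compatible assignments $u,v$ of $\ell$-sets whose union $S$ is safe, let $\omega(u,v)=P_S(u\cup v)$.
All other assignments and pairs have weight zero.
By Lemma~\ref{lem:sim}, the weights can be computed in time $2^{\cO(\ell\log\nu)}$, and the positive ones lie in $[2^{-8\ell},1]$.
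Using~\eqref{eq:safe}, we have
\[
\sum_u\omega(u)\le k_0\qquad\text{and}\qquad\sum_{u,v}\omega(u,v)\ge k_0^2/2 .
\]
If $\varphi$ is satisfiable, then a positive weight equals $\Pr[u\in\mathcal B_z]$ or $\Pr[u,v\in\mathcal B_z]$, respectively.
In that case, every pair of positive weight consists of views and satisfies $\omega(u,v)\le\min\{\omega(u),\omega(v)\}$.
The algorithm checks these two conditions and declares the formula unsatisfiable if one fails.

\textbf{The graph.}
Round every positive weight up to a power of two, which leaves at most $8\ell+1$ values.
Classify the pairs of positive weight by the rounded values of $\omega(u)$, $\omega(v)$ and $\omega(u,v)$.
Let $F_1$ be the class of largest total weight, and let $\alpha_1,\alpha_2,\beta$ be its three values.
Then $\beta\le\min\{\alpha_1,\alpha_2\}$.
Let $X_i$ be the set of views of rounded weight $\alpha_i$.
The graph $G_1=(X_1,X_2,F_1)$ is a subgraph of $G_0$, and
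\[
|X_i|\le\frac{2k_0}{\alpha_i},\qquad|F_1|\ge\frac{k_0^2}{2(8\ell+1)^3\beta}.
\]
To balance the sides, let $G=G_1\otimes G_1^\top$, where $G_1^\top$ is $G_1$ with its sides exchanged.
Let $k$ be the power of two in $[k_0^2,2k_0^2)$, and set
\begin{gather*}
\alpha=\alpha_1\alpha_2,\qquad b=4/\alpha,\qquad N=bk,\qquad r=64\,\alpha\beta^{-2}\log N,\\
\rho=2^{12}(8\ell+1)^6\log N,\qquad t=\lceil9\nu/\Lambda\rceil,\qquad g=\lfloor2^{\Lambda/t}\rfloor .
\end{gather*}
The number $r$ is an integer because $\beta^2\le\alpha$ and both are powers of two.

\textbf{Properties (a) and (b).}
Each side of $G$ has $|X_1||X_2|\le N$ nodes, and we pad it to size $N$ with isolated nodes.
Moreover,
\[
|F|=|F_1|^2\ge\frac{k^2}{16(8\ell+1)^6\beta^2}=\frac{rbk^2}{\rho}.
\]
From $2^\ell\le k_0\le\nu^\ell$ and $2^{-16\ell}\le\alpha\le1$ we get $2\ell\le\log N=\cO(\ell\log\nu)$.
In particular, $\rho\le\nu^{\cO(1)}$.
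Also $\log g=\Theta(\Lambda^2/\nu)=\Theta(\nu^{1-14\gamma})=o(\ell)$.
So $g,\rho\le N$ for large $m$.
The bounds in (b) and on the running time follow from $m\le\nu\le m\polylog m$.

\textbf{Property (c).}
Let $\varphi$ be satisfiable, and let $z,z'$ be independent random solutions.
Consider the block of $G$ with sides
\[
(\mathcal B_z\cap X_1)\times(\mathcal B_{z'}\cap X_2)\qquad\text{and}\qquad(\mathcal B_z\cap X_2)\times(\mathcal B_{z'}\cap X_1).
\]
Its sides have size at most $k$.
It contains a given node with probability at most $\alpha$, and it covers a given edge with probability at least $\beta^2/4$.

To form a round, draw $h=\lceil1/(4\alpha)\rceil\le b$ such blocks independently, and delete from all of them every node that lies in more than one.
An edge remains covered if one block covers it and no other block contains either endpoint.
These $h$ events are disjoint, so the probability is at least
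\[
h\cdot\frac{\beta^2}{4}\cdot\bigl(1-2(h-1)\alpha\bigr)\ge\frac{\beta^2}{32\alpha}.
\]
After $r$ independent rounds, the edge is uncovered with probability at most $\exp(-2\log N)<N^{-2}$.
Since $G$ has at most $N^2$ edges, some outcome is an $(r,b,k)$-resolution.

\textbf{Property (d).}
Let $\varphi$ be unsatisfiable.
We have $\Lambda t\ge9\nu$, and $N^{64}\le2^\nu$ for large $m$.
Lemma~\ref{lem:bicliques} now gives
\[
\hom_t(G)\le\hom_t(G_0)^2\le2^{8\nu-2\Lambda t}k^{2t}\le2^{-\nu}\,2^{-\Lambda t}k^{2t}\le N^{-64}g^{-t^2}k^{2t}.\qedhere
\]
\end{proof}

\end{document}
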